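# Local Flatness Can Generalize Where Global Flatness Fails: An Exponential Separation for Federated Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent federated versions of sharpness-aware minimization (SAM) assume that clients should perturb along the sharp directions of the *global* loss. FedWMSAM pursues this goal with one backpropagation per step, and its authors leave open why their perturbation improves generalization. We answer this question for sparse regression with a diagonal linear network, and show that the assumption is false in this model.

Suppose $n$ samples are split among clients with different covariances, with $m$ samples on each. We prove that FedWMSAM recovers a $k$-sparse target in dimension $d$ once $n\gtrsim(k+m^2)\log d$. Recovery takes polynomially many steps and holds from every initialization with nonzero coordinates. If the clients instead share the sharpest direction of the global loss, the relative error is at least $1-C\sqrt{k/n}$ for all $n$ up to a constant multiple of $d$. Up to a logarithm, the transition occurs when $\sqrt n$ samples share one perturbation. Minimizers of local and global sharpness are separated in the same way, both in this model and in low-rank matrix sensing.

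## 1 Introduction

Federated learning (FL) [2] trains one model on data that remain with many clients. To improve test accuracy, clients often run SAM [6, 7], which evaluates each gradient at an adversarially perturbed model. A client sees only its own loss, so its perturbation may be far from the worst one for the global loss.

Li et al. [1] call this *local–global curvature misalignment* and propose FedWMSAM to remove it. Each client predicts the global model from the momentum and perturbs toward that prediction. The method performs well, but its convergence bound counts the perturbation only as added noise. The authors list an explanation of its benefit as an open limitation.

We ask whether this perturbation provably improves generalization, and whether alignment is the reason. Our argument has three steps.

- **First**, the perturbation accumulates a client's own gradients. Over many local steps it regularizes that client's curvature.
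- **Second**, any average of such local curvatures acts as a weighted $\ell_1$ norm that recovers sparse targets. The clients need not find their sharpest directions.
- **Third**, the global top eigenvalue penalizes the largest coefficient. Reducing it spreads the fit over irrelevant features.

The contributions are as follows.

- **Generalization.** We prove an end-to-end recovery guarantee for FedWMSAM, including its momentum, control variates and adaptive weight. For $m\le\sqrt k$ it needs $O(k\log d)$ samples, as basis pursuit does (Theorem 1).
- **Separation.** With exactly aligned perturbations, the method fails until $n$ is of order $d$. We locate the transition in the number of samples that share a perturbation (Theorem 2).
- **Mechanism.** The failure belongs to the global objective itself (Theorem 3), and it also occurs for two-layer linear networks (Theorem 4).

## 2 Related Work

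### 2.1 Heterogeneous and Momentum-Based Federated Learning

SCAFFOLD [3] corrects client drift with control variates, FedCM [4] mixes server momentum into local steps, and SCAFFOLD-M [5] combines the two. Their guarantees concern the training loss. They do not say which interpolating model is selected.

### 2.2 SAM-Based Federated Learning

FedSAM [7] uses local perturbations. FedSMOO [8], FedLESAM [9], FedWMSAM [1], FedNSAM [10] and FedVSSAM [11] all seek consistency with the global landscape. Sun and Tao [12] compare the shared and separate objectives and discuss margin bounds for the shared one. We know of no result in this line that compares the sample sizes the two objectives require.

### 2.3 Flatness and Implicit Bias

Foret et al. [6] observed that computing perturbations on smaller batches improves accuracy. Wen, Ma and Li [14] show, near a manifold of minimizers, that full-batch SAM reduces the top Hessian eigenvalue and single-sample SAM reduces the trace. Kaur et al. [20] give experiments in which the top eigenvalue does not predict generalization.

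The closest work is that of Andriushchenko and Flammarion [13]. On diagonal networks, they show that unnormalized single-sample SAM shrinks the effective initialization more than full-batch SAM does. They do not prove a sample-complexity separation. We use the effective-initialization viewpoint developed in [13, 15–17], including the observation of Even et al. [16] that uneven shrinkage can harm sparse recovery.

Trace minimization is known to recover sparse vectors [18] and low-rank matrices [19]. There the data determine the weights of the induced norm. Here the weights also depend on the whole trajectory, so we control all possible weights at once.

## 3 Preliminaries

### 3.1 Federated Learning

There are $N$ clients with $m$ samples each, and $n=Nm$. Client $i$ holds $X_i\in\mathbb R^{m\times d}$ and $y_i\in\mathbb R^m$. Stacking these gives $X$ and $y$. The model is the diagonal linear network with parameters $x=(x^+,x^-)\in\mathbb R^{2d}$:

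$$
\theta(x)=\tfrac12\big((x^+)^2-(x^-)^2\big),\qquad
f_i(x)=\frac{\|X_i\theta(x)-y_i\|^2}{2m},\qquad f=\frac1N\sum_i f_i .
$$

Powers, products, quotients and logarithms of vectors are taken coordinatewise. An *interpolator* is a point with $f(x)=0$.

**Assumption 1 (Data).** The rows of $X$ are independent. Those of client $i$ have law $\mathcal N(0,\Sigma_i)$, where $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$. The labels are $y=X\theta^*+\xi$. The target $\theta^*$ is a $k$-sparse unit vector, and $\xi$ is arbitrary with $\|\xi\|\le\sigma\sqrt n$ and $\sigma\le1$. Finally,

$$C_0k\log d\le n\le d/C_0 .$$

All constants depend only on $\kappa$. The constants $C_0$ and $C_1$ are sufficiently large, and the generic constants $c,C>0$ do not depend on them.

Each client's excess test loss is comparable to $\|\theta-\theta^*\|^2$. The zero predictor has error $\|\theta-\theta^*\|=1$.

### 3.2 SAM and Sharpness

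Partition the clients into $L=n/M$ groups of $M$ samples each. Let $J_i(x)$ be the Jacobian of the predictions of group $i$, divided by $\sqrt M$. Define

$$
\mathcal S_M(x)=\frac1L\sum_{i=1}^L\lambda_{\max}\big(J_i(x)^\top J_i(x)\big).
$$

At an interpolator, $J_i^\top J_i$ is the Hessian of the group's loss. Letting each group choose its own worst perturbation of radius $\rho$ then gives average loss $\frac{\rho^2}2\mathcal S_M(x)+o(\rho^2)$. We call $\mathcal S_m$ the *local sharpness* and $\mathcal S_n$ the *global sharpness*.

### 3.3 Motivation

Since $\mathcal S_n\le\mathcal S_m$, local sharpness is usually treated as a loose surrogate for global sharpness. However, the two prefer different models.

A $k$-sparse unit target has a coefficient of size at least $k^{-1/2}$, which forces $\mathcal S_n\gtrsim k^{-1/2}$. The same labels can be fitted by $O(n)$ arbitrary features with coefficients of size $O(n^{-1/2})$, and this fit has $\mathcal S_n\lesssim n^{-1/2}$. Global sharpness therefore prefers memorization, and the preference grows with the sample size.

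## 4 Method

### 4.1 Methodology

**(a) Local steps produce a curvature penalty.** Each local gradient is the increment of the vector that defines the perturbation. Summation by parts turns their interaction into a positive semidefinite matrix of trace one, up to a small error.

**(b) Locality makes the penalty nearly uniform.** Each client contributes its own $m\times m$ matrix. However these matrices are chosen, only $O(m)$ features can receive a small weight.

**(c) The weights accumulate in logarithmic coordinates.** After enough rounds, the iterate nearly satisfies the optimality conditions of a weighted $\ell_1$ problem. No eigengap is needed.

### 4.2 Algorithms

The pseudocode of [1] uses its momentum $\Delta$ both as a displacement and as a gradient, so a sign and a scale must be fixed. We treat $\Delta$ as a gradient, as FedCM does. We use SCAFFOLD's correction and plain server averaging, and take the predicted model to be the point reached by the momentum term alone. Throughout, *FedWMSAM* means this version, with full participation and exact local gradients.

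**FedWMSAM.** Start from $x_0$ with $\Delta_0=0$ and $c_0^i=0$. In round $r$:

1. Choose any $\alpha_r\in[0.1,0.9]$, possibly adaptively. This includes the cosine rule of [1].
2. Client $i$ sets $\Delta_r^i=\Delta_r+\frac{\alpha_r}{1-\alpha_r}c_r^i$ and $w_0=x_r$. For $b=0,\dots,K-1$ it computes
$$
\hat w_b=x_r-b\eta(1-\alpha_r)\Delta_r^i,\qquad u_b=\frac{\hat w_b-w_b}{\|\hat w_b-w_b\|},
$$
$$
g_b=\nabla f_i(w_b+\rho u_b),\qquad w_{b+1}=w_b-\eta\big(\alpha_rg_b+(1-\alpha_r)\Delta_r^i\big).
$$
3. Let $G_r^i$ be the mean of client $i$'s gradients, and let $G_r=\frac1N\sum_iG_r^i$. The server averages the points $w_K$ to obtain $x_{r+1}$, and sets
$$\Delta_{r+1}=\frac{x_r-x_{r+1}}{\eta K},\qquad c_{r+1}^i=G_r-G_r^i.$$

We set $u_0=0$. If a later denominator vanishes, $u_b$ is the normalized gradient at $x_r$ of the prediction on the client's first sample, or zero if that gradient vanishes.

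**Aligned($M$).** Only the perturbation changes. Throughout round $r$, all clients in group $i$ use the same unit top eigenvector of $J_i(x_r)^\top J_i(x_r)$. Its sign is chosen to give a nonnegative inner product with the group's gradient at $x_r$. Thus Aligned($n$) has no curvature misalignment.

### 4.3 Generalization Analysis

**Assumption 2 (Parameters).** Every coordinate of $x_0$ has absolute value in $[1/B,B]$. For a given $\varepsilon\in(0,1)$, take any $\tau\ge C_1\log(dB/\varepsilon)$ and put $\Lambda=e^\tau$. The parameters satisfy

$$
K\ge\Lambda^{C_1},\qquad 0<\rho\le\Lambda^{-C_1},\qquad 0<\gamma:=\eta K\le\rho^4,\qquad R=\Big\lceil\frac{M\tau}{\gamma\rho^2}\Big\rceil,
$$

where $M=m$ for FedWMSAM.

At these thresholds, the number of gradient evaluations is polynomial in $dB/\varepsilon$.

Theorems 1–3 use Assumption 1, and Theorems 1–2 also use Assumption 2. For a fixed grouping, they hold on one event of probability at least $1-C/d$ that depends only on $X$.

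**Theorem 1 (FedWMSAM generalizes).** If $n\ge C_0m^2\log d$, then FedWMSAM satisfies

$$\|\theta(x_R)-\theta^*\|\le\varepsilon+C\sigma\sqrt{\log d}.$$

**Theorem 2 (The sharing threshold).** Run Aligned($M$).

(a) If $n\ge C_0M^2\log d$, the bound of Theorem 1 holds.

(b) For every $M$, the average of $\|\theta(x_r)-\theta^*\|$ over $R/2\le r<R$ is at least

$$1-C\|\theta^*\|_1\frac{\sqrt n}{M}.$$

In particular, it is at least $1-C\sqrt{k/n}$ when $M=n$.

For fixed $k,m$ and noiseless labels, FedWMSAM therefore needs $O(\log d)$ samples, while its aligned version still fails with $d/C_0$ samples. Taking a one-sparse target shows that the threshold on $M$ in (a) is tight up to a factor $O(\sqrt{\log d})$.

**Theorem 3 (The objectives).**

(a) Every local minimizer $x$ of $\mathcal S_M$ among interpolators has error at least $1-C\|\theta^*\|_1\sqrt n/M$. If $n\ge C_0M^2\log d$, its error is at most $C\sigma\sqrt{\log d}$.

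(b) For every $\rho>0$, each minimizer of the global SAM loss $\max_{\|u\|\le1}f(x+\rho u)$ has error at least $1-C\sqrt k\,(n^{-1/2}+\rho^2)$.

The separation extends to matrices. Let $Y_1,\dots,Y_n$ be independent $d\times d$ standard Gaussian matrices. Let $y_a=\langle Y_a,Z^*\rangle$, where $Z^*$ has rank at most $k$ and $\|Z^*\|_F=1$. The model predicts $\langle Y_a,UV^\top\rangle$ with $U,V\in\mathbb R^{d\times2d}$.

**Theorem 4 (Matrix sensing).** Suppose $C_0kd\le n\le d^2/C_0$ and $m\le d/C_0$. With probability at least $1-Ce^{-cd}$:

(a) every interpolator minimizing $\mathcal S_m$ has $UV^\top=Z^*$;

(b) every interpolator minimizing $\mathcal S_n$ has $\|UV^\top-Z^*\|_F\ge1-C\sqrt{kd/n}$.

The proofs are in Appendix A.

## 5 Conclusion

In sparse regression, the single-backpropagation perturbation of FedWMSAM leads to recovery because each client regularizes its own curvature. Replacing these perturbations by the sharpest global direction destroys recovery. In the noiseless case, the model that generalizes is globally sharper than the flattest interpolator by a factor $\Omega(\sqrt{n/k})$. A smaller global top eigenvalue is therefore not, by itself, evidence of a better federated model.

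## Appendix A: Proofs and Analysis

### A.1 Notations and Definitions

From now on, $X_i$ and $y_i$ denote the data of group $i$. For FedWMSAM the groups are the clients. Subscripts $j$ and $T$ select a column and a set of columns. Put

$$
A_i=\frac{[X_i,-X_i]}{\sqrt M},\qquad e_i(x)=\frac{A_ix^2}{2}-\frac{y_i}{\sqrt M}.
$$

The group has loss $\frac12\|e_i\|^2$, Jacobian $J_i=A_i\operatorname{diag}(x)$, and gradient $x\odot A_i^\top e_i$.

Define the compact convex set of weights

$$
\mathcal Q_M=\Big\{q\in\mathbb R^d:\ q_j=\frac1L\sum_iX_{i,j}^\top P_iX_{i,j},\quad P_i\succeq0,\ \operatorname{tr}P_i=1\Big\}.
$$

Since $J_i^\top J_i$ and $J_iJ_i^\top$ have the same top eigenvalue,

$$
\frac M2\mathcal S_M(x)=\max_{q\in\mathcal Q_M}\big\langle(q,q),x^2/2\big\rangle. \tag{1}
$$

Every $q\in\mathcal Q_M$ is nonnegative and satisfies $\sum_{j\in T}q_j\le\|X_T\|^2$.

We use Gaussian concentration and two other standard facts [23].

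- A sum of $s$ independent centered $\chi_1^2$ variables, with coefficients bounded by $\kappa$ in absolute value, exceeds $C(\sqrt{st}+t)$ with probability at most $e^{-t}$.
- The unit sphere in $\mathbb R^s$ has a $1/4$-net of size at most $9^s$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.

### A.2 Preliminary Lemmas

**Lemma 1 (Design).** With probability at least $1-C/d$:

(a) Every $h$ with at most $cn/\log d$ nonzero entries satisfies $c\sqrt n\|h\|\le\|Xh\|\le C\sqrt n\|h\|$. Every $h\in\mathbb R^d$ satisfies

$$\|h\|\le C\sqrt{\frac{\log d}{n}}\,\|h\|_1+\frac{C\|Xh\|}{\sqrt n}.$$

(b) $\|X\|^2\le Cd$, and $X_TX_T^\top\succeq cdI$ whenever $|T|\ge(1-c)d$.

(c) There is a set $T_0$ with $|T_0|\le Cn$ and $\|X_{T_0}\|^2\le Cn$ such that every $v\in\mathbb R^n$ equals $Xh$ for some $h$ supported on $T_0$ with $\|h\|_\infty\le C\|v\|/n$.

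*Proof.* For a fixed unit $h$, the variable $\|Xh\|^2$ is a sum of $n$ independent $\chi_1^2$ variables with coefficients in $[1/\kappa,\kappa]$. A union bound over supports of size $s=\lfloor cn/\log d\rfloor$ and their nets gives the first claim.

Split a general $h$ into blocks $h_0,h_1,\dots$ of size $s$, in decreasing order of magnitude. Then $\sum_{l\ge1}\|h_l\|\le\|h\|_1/\sqrt s$, and

$$c\sqrt n\|h_0\|\le\|Xh\|+C\sqrt n\sum_{l\ge1}\|h_l\|.$$

This proves (a).

Now fix $T$ with $|T|\ge C'n$, where $C'$ is large. For a fixed unit $p$, the vector $X_T^\top p$ is Gaussian with covariance between $\kappa^{-1}I$ and $\kappa I$. A net over $p$ gives $\|X_T\|^2\le C|T|$.

The variable $\|X_T^\top p\|_1$ has mean at least $c|T|$ and is a $\sqrt{\kappa|T|}$-Lipschitz function of a standard Gaussian vector. It falls below half its mean with probability at most $e^{-c|T|}$. It is also $C|T|$-Lipschitz in $p$. A net of small constant mesh therefore gives, with probability at least $1-Ce^{-c|T|}$,

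$$\|X_T^\top p\|_1\ge c|T|\,\|p\|\qquad\text{for all }p .$$

Take $T=[d]$. Deleting $c'd$ coordinates lowers the left side by at most $C\sqrt{c'}\,d\|p\|$. For small $c'$, Cauchy–Schwarz on the remaining coordinates gives (b).

Finally, let $T_0$ be the first $\lceil C'n\rceil$ columns. By duality, the least $\ell_\infty$ norm of a solution of $X_{T_0}h=v$ is $\max_{p\ne0}\langle p,v\rangle/\|X_{T_0}^\top p\|_1$. This proves (c). ∎

Part (c) is a Kashin representation [22]. Since $\|y\|\le C\sqrt n$, it provides $\theta^\circ$ with

$$
X\theta^\circ=y,\qquad\|\theta^\circ\|_\infty\le\frac C{\sqrt n}\le1,\qquad
\sum_j(1+q_j)|\theta_j^\circ|\le C\sqrt n\quad\text{for all }q\in\mathcal Q_M. \tag{2}
$$

Let $a^\circ\in\mathbb R^{2d}$ list the positive and negative parts of $\theta^\circ$.

The top eigenvalue of $J_i^\top J_i$ is at least each diagonal entry, and at least the trace divided by $M$. Since $\|X_j\|^2\ge cn$, averaging over groups gives

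$$
\mathcal S_M(x)\ge c\|x\|_\infty^2\ge c\|\theta(x)\|_\infty,\qquad M\mathcal S_M(x)\ge c\|x\|^2. \tag{3}
$$

Our lower bounds on the error all end with

$$
\|\theta-\theta^*\|\ge1-\langle\theta,\theta^*\rangle\ge1-\|\theta^*\|_1\|\theta\|_\infty. \tag{4}
$$

**Lemma 2 (Uniform control of local weights).** Suppose $L\ge C_0\log d$. With probability at least $1-1/d$, every $q\in\mathcal Q_M$ has at most $CM$ entries below $1/(2\kappa)$, and

$$\|q_T\|\le C(\sqrt{|T|}+M)\qquad\text{for every }T.$$

*Proof.* Fix $T$ of size $s$, and let $F_i=X_{i,T}X_{i,T}^\top-\mathbb E[X_{i,T}X_{i,T}^\top]$. The expectation lies between $(s/\kappa)I$ and $s\kappa I$.

Choose one net point $p_i$ and one sign for each group. The sum $\sum_i\pm p_i^\top F_ip_i$ is distributed as a sum of $Ls$ independent centered $\chi_1^2$ variables with coefficients bounded by $\kappa$. Including the choice of $T$, there are at most $d^s(2\cdot9^M)^L\le d^se^{3n}$ such sums.

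Take $t=3n+3s\log d$ and apply a union bound, also over $s$. With probability at least $1-1/d$, every $T$ satisfies

$$
\frac1L\sum_i\|F_i\|\le C\Big(\sqrt{\frac{st}L}+\frac tL\Big)\le\frac s{8\kappa}+\frac{Ct}L\le\frac s{4\kappa}+CM .
$$

Since $\sum_{j\in T}q_j=\frac1L\sum_i\langle P_i,X_{i,T}X_{i,T}^\top\rangle$, it follows that

$$\frac{3s}{4\kappa}-CM\le\sum_{j\in T}q_j\le C(s+M).$$

The lower bound, applied to the entries below $1/(2\kappa)$, gives the first claim. By the upper bound, the $s$-th largest entry is at most $C(1+M/s)$. Squaring and summing gives the second claim. ∎

**Lemma 3 (Recovery from an approximate certificate).** Suppose $n\ge C_0M^2\log d$. Let $\varepsilon'\ge0$, $q\in\mathcal Q_M$ and $\zeta\in\operatorname{range}(X^\top)$ satisfy, for all $j$,

$$|\zeta_j|\le q_j+1,\qquad \zeta_j\theta_j\ge\Big(q_j-\frac1{4\kappa}\Big)|\theta_j|-\varepsilon'.$$

Then $h=\theta-\theta^*$ satisfies $\|h\|\le d\varepsilon'+C\sqrt{(\log d)/n}\,\|Xh\|$.

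*Proof.* Let $T$ consist of the support of $\theta^*$ and the indices with $q_j<1/(2\kappa)$. By Lemma 2, $|T|\le k+CM$ and $\|\zeta_T\|\le C(\sqrt k+M)$. Outside $T$ we have $\zeta_jh_j\ge|h_j|/(4\kappa)-\varepsilon'$.

Lemma 1(c) gives $h'$ supported on $T_0$ with $Xh'=Xh$. Hence

$$\langle\zeta,h\rangle=\langle\zeta,h'\rangle\le\|h'\|_\infty\sum_{j\in T_0}(q_j+1)\le C\|Xh\|.$$

Together with $\|h_T\|_1\le\sqrt{|T|}\|h\|$, these bounds give

$$\|h\|_1\le C(\sqrt k+M)\|h\|+Cd\varepsilon'+C\|Xh\|.$$

Insert this into Lemma 1(a). For large $C_0$, the coefficients of $\|h\|$ and $d\varepsilon'$ on the right are at most $1/2$, and the claim follows. ∎

### A.3 Analysis of the Algorithms

The control variates sum to zero, so

$$\Delta_{r+1}=(1-\alpha_r)\Delta_r+\alpha_rG_r,\qquad x_{r+1}=x_r-\gamma\Delta_{r+1}.$$

We remove the momentum by the usual change of variables, adapted to varying weights. For the realized weights, define $\mu_R=0$ and $\mu_r=(1-\alpha_r)(1+\mu_{r+1})\in[0,9]$. Put $z_r=x_r-\gamma\mu_r\Delta_r$. Then $z_0=x_0$, $z_R=x_R$, and

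$$
z_{r+1}=z_r-\gamma\omega_rG_r,\qquad\omega_r=\alpha_r(1+\mu_{r+1})\in[0.1,9]. \tag{5}
$$

Call round $r$ *regular* if $z=z_r$ has no zero coordinate and

$$
\|z\|\le\Lambda^{C_2},\qquad X\operatorname{diag}|z^+z^-|\,X^\top\succeq\Lambda^{-C_2}I,\qquad|\Delta_r|,\,|c_r^i|\le|z|/\rho .
$$

The last inequalities are coordinatewise and apply to every client. The constant $C_2$ is fixed in Lemma 5, before $C_1$.

In the rest of this section, $O(t)$ denotes a quantity of norm at most $\Lambda^Ct$. The exponent may depend on $C_2$, but not on $C_1$, $K$ or the step index. By Assumption 2, a fixed positive power of $\rho$ absorbs any such factor. So does

$$\delta=\rho^{1/5}+\frac{\log K}K .$$

**Lemma 4 (One round).** Consider a regular round of either algorithm. Let $\pi$ be an interpolator nearest to $z=z_r$, and let $D=\|z-\pi\|$.

(a) Every gradient computed by a client equals the gradient of its loss at $z$, plus $z\odot O(\rho)$.

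(b) If $D\le\rho^{9/10}$, then $\langle G_r,z-\pi\rangle\ge f(z)-O(\rho^{5/2})$.

(c) If $D\le\rho^{6/5}$, there are $\nu=O(\rho)$ and $q_r\in\mathcal Q_M$ with

$$
G_r/z=(X^\top\nu,-X^\top\nu)+\frac{\rho^2}M(q_r,q_r)+O(\rho^2\delta).
$$

For Aligned($M$), the vector $q_r$ attains the maximum in (1) at $x_r$.

*Proof.* We begin with FedWMSAM. Fix a client and drop its index. Write $e=e_i(z)$, $J=J_i(z)$ and $H=JJ^\top$. Regularity gives $e,H,H^{-1}=O(1)$. Define

$$
\tilde w_b=w_b+\rho u_b,\qquad e_b=e_i(\tilde w_b),\qquad v_b=\sum_{t<b}g_t,\qquad\ell_b=\|v_b\|,\qquad E_b=\sum_{t<b}e_t .
$$

Since $\hat w_b-w_b=\eta\alpha_rv_b$, we have $u_b=v_b/\ell_b$ when $\ell_b>0$. In that case put $p_b=E_b/\ell_b$. Put $p_0=0$. If $\ell_1=0$, our convention lets us choose $p_1$ with $u_1=J_i(x_r)^\top p_1$. The same identity holds when $\ell_1>0$.

*Step 1: the perturbation stays multiplicative.* We prove by induction that $\ell_t>0$ for $t\ge2$ and

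$$\|u_t/z-A^\top p_t\|_\infty\le\sqrt\rho. \tag{6}$$

This holds for $t=0,1$, because $x_r=z\odot(1+O(\rho^3))$.

Assume it through $t=b\ge1$. For $1\le t\le b$, the identity $\|u_t\|=1$ gives $p_t^\top Hp_t=1+O(\sqrt\rho)$, so $p_t=O(1)$. Following the local steps in order and using $\eta K\le\rho^4$, we get $w_t=z\odot(1+O(\rho^3))$ and $g_t=z\odot O(1)$. Hence, for $0\le t\le b$,

$$
\tilde w_t=z\odot\big(1+\rho A^\top p_t+O(\rho^{3/2})\big),\qquad
e_t=e+\rho Hp_t+O(\rho^{3/2}),\qquad g_t=\tilde w_t\odot A^\top e_t. \tag{7}
$$

We next use a sign argument of the kind in [21]. In an eigenbasis of $H$, consider the recursion

$$E_{t+1}=E_t+e+\rho Hp_t+O(\rho^{3/2}).$$

Suppose a coordinate of $e$ exceeds the error bound in absolute value. Then $e_0\neq0$, so $\ell_1>0$. By induction, that coordinate of $E_t$ and of $p_t$ has the same sign as in $e$, for $1\le t\le b$. All other coordinates of $e$ are $O(\rho^{3/2})$. Therefore

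$$\langle e,Hp_t\rangle\ge-O(\rho^{3/2}). \tag{8}$$

By (7), $\|g_t-J^\top e\|\le W\rho$ for some $W=O(1)$ with $W\ge1$. There are two cases.

If $\|J^\top e\|\ge2W\rho$, then $\ell_{b+1}\ge(b+1)\|J^\top e\|/2$ and $e_t=O(\|J^\top e\|)$.

Otherwise $e$ and $e_t$ are $O(\rho)$. For $1\le t\le b$, equations (6)–(8) give

$$
\ell_{t+1}-\ell_t\ge\langle u_t,g_t\rangle
=\langle e,Hp_t\rangle+\rho\|Hp_t\|^2+O(\rho^{3/2})
\ge\tfrac12\rho\,\lambda_{\min}(H). \tag{9}
$$

In both cases $\ell_{b+1}>0$ and $\sum_{t\le b}\|e_t\|=O(\ell_{b+1})$. Sum the identities $g_t/z=A^\top e_t+O(\rho\|e_t\|)$ and divide by $\ell_{b+1}$. This gives

$$u_{b+1}/z=A^\top p_{b+1}+O(\rho),$$

which closes the induction. Part (a) follows from (7).

*Step 2: attraction to the interpolators.* By (7) and (8),

$$\langle e_t,e\rangle\ge\tfrac12\|e\|^2-O(\rho^{5/2}).$$

If $D\le\rho^{9/10}$, then $e_t=O(\rho^{9/10})$ and $J(z-\pi)=e+O(D^2)$. Thus $\langle g_t,z-\pi\rangle=\langle e_t,e\rangle+O(\rho^{27/10})$. Averaging over steps and clients proves (b).

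*Step 3: the curvature penalty.* Suppose $D\le\rho^{6/5}$. Then $e=O(\rho^{6/5})$, so (9) applies. By (7),

$$
G_r^i/z=A^\top E_K/K+\rho^2\operatorname{diag}(A^\top\tilde PA)+O(\rho^{5/2}),\qquad
\tilde P=\frac1{2K\rho}\sum_{b=0}^{K-1}(p_be_b^\top+e_bp_b^\top).
$$

For $b\ge1$ we have $\langle p_b,e_b\rangle=\rho+O(\rho^{6/5})$, so $\operatorname{tr}\tilde P=1+O(\delta)$.

Since $e_b=E_{b+1}-E_b$, summation by parts gives

$$
\sum_{b=2}^{K-1}(p_be_b^\top+e_bp_b^\top)
=\frac{E_KE_K^\top}{\ell_{K-1}}+\sum_{b=3}^{K-1}\Big(\frac1{\ell_{b-1}}-\frac1{\ell_b}\Big)E_bE_b^\top
-\frac{E_2E_2^\top}{\ell_2}-\sum_{b=2}^{K-1}\frac{e_be_b^\top}{\ell_b}.
$$

By (9), $\ell_b$ increases and $1/\ell_b=O(1/(b\rho))$ for $b\ge2$. The first two terms on the right are therefore positive semidefinite, and the last two are $O(\rho\log K)$. The omitted term $b=1$ is $O(\rho)$.

After normalizing the trace, we obtain $\tilde P=P+O(\delta)$ with $P\succeq0$ and $\operatorname{tr}P=1$. Also $E_K/K=O(\rho)$. Averaging over clients proves (c).

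*Step 4: Aligned($M$).* Fix a group. Its direction is $u=J_i(x_r)^\top p$, where $p$ is a top eigenvector of $J_i(x_r)J_i(x_r)^\top$ with eigenvalue $\lambda$, and $\lambda\|p\|^2=1$.

All query points in the group equal $x_r+\rho u$ up to $z\odot O(\rho^3)$. This gives (a). Up to the same error, the group's mean gradient has the form (7) with $p_t=p$. The sign rule gives (8), so Step 2 applies. Finally, $Hp=\lambda p+O(\rho^3)$, so in Step 3 we have directly $\tilde P=\lambda pp^\top+O(\rho^{1/5})$. The matrices $P=\lambda pp^\top$ attain the maximum in (1) at $x_r$. ∎

For the whole trajectory we use the potential

$$\Psi_r=\sum_{j=1}^{2d}\big(a_{r,j}-a_j^\circ\log a_{r,j}\big),\qquad a_r=z_r^2/2 .$$

Since $0\le a_j^\circ\le1$ and $\log t\le t/2$, we have $\Psi_r\ge\|z_r\|^2/4$.

**Lemma 5 (The trajectory).** Every round is regular. There is $r_0\le R/4$ such that $z_r$ is within $\rho^{6/5}$ of an interpolator for all $r\ge r_0$. Put

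$$\tau_r=\frac{2\gamma\rho^2}M\sum_{r_0\le t<r}\omega_t,$$

so that $\tau/10\le\tau_R\le20\tau$. For each $r$ there are $\bar\nu_r\in\mathbb R^n$ and $\bar q_r\in\mathcal Q_M$ with

$$
\Big\|\log|z_r/x_0|-\tfrac12(X^\top\bar\nu_r,-X^\top\bar\nu_r)+\tfrac{\tau_r}2(\bar q_r,\bar q_r)\Big\|_\infty\le\tfrac12 . \tag{10}
$$

Moreover, $\Psi_r\le CdB^2$ for $r\le r_0$. For $r_0\le r<R$,

$$
\Psi_{r+1}\le\Psi_r-(\tau_{r+1}-\tau_r)\big(\langle(q_r,q_r),a_r\rangle-C\sqrt n\big). \tag{11}
$$

In particular, $\|z_r\|^2\le C(dB^2+\sqrt n\,\tau)$.

*Proof.* Round $0$ is regular by Lemma 1(b). We derive the estimates while the rounds are regular, and then show that they imply regularity of the next round.

*Reaching the interpolators.* Regularity gives $\|\nabla f(z_r)\|^2\ge\Lambda^{-C}f(z_r)$. By (5) and Lemma 4(a),

$$f(z_{r+1})\le(1-\gamma\Lambda^{-C})f(z_r)+O(\gamma\rho^2).$$

Thus $f(z_r)=O(\rho^2)$ at all times after $O(\log(1/\rho)/\gamma)$ rounds.

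At such a time, let $A,e,H$ be the quantities of Lemma 4 for the pooled data. The point $z_r\odot\sqrt{1-2A^\top H^{-1}e}$ is an interpolator. Hence the distance $D_r$ to the interpolators satisfies $D_r^2=O(f(z_r))$. Lemma 4(b) now gives

$$D_{r+1}^2\le(1-\gamma\Lambda^{-C})D_r^2+O(\gamma\rho^{5/2}).$$

It follows that $D_r=O(\rho^{5/4})\le\rho^{6/5}$ for all $r\ge r_0$, where $r_0=O(\log(1/\rho)/\gamma)\le R/4$.

*Logarithmic coordinates.* By (5) and Lemma 4(a),

$$\log|z_{r+1}/z_r|=-\gamma\omega_rG_r/z_r+O(\gamma^2).$$

Sum this identity, using Lemma 4(a) before $r_0$ and Lemma 4(c) afterward. Note that $\nabla f(z)/z$ always has the form $(X^\top\nu,-X^\top\nu)$. The total error is

$$O(r_0\gamma\rho+R\gamma\rho^2\delta+R\gamma^2)=O\big(\rho\log(1/\rho)+\delta\big)\le\tfrac12 .$$

Convexity of $\mathcal Q_M$ gives (10). When $\tau_r=0$, any $\bar q_r\in\mathcal Q_M$ will do.

*The potential.* We have $\Psi_0\le CdB^2$ and

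$$\Psi_{r+1}-\Psi_r=-2\gamma\omega_r\langle G_r/z_r,a_r-a^\circ\rangle+O(\gamma^2).$$

Since $\langle\nabla f(z_r)/z_r,a_r-a^\circ\rangle=2f(z_r)\ge0$, the total increase before $r_0$ is $O(r_0\gamma\rho)\le1$.

From $r_0$ on, use Lemma 4(c). Its first term contributes $\langle\nu,X\theta(z_r)-y\rangle=O(\rho^{11/5})$ to the inner product. By (2), $\langle(q_r,q_r),a^\circ\rangle\le C\sqrt n$. This proves (11), and the norm bound follows from $q_r\ge0$.

*Regularity.* By (10), $|z_{r,j}^+z_{r,j}^-|\ge B^{-2}\exp(-1-\tau_r\bar q_{r,j})$. The entries of $\bar q_r$ sum to at most $\|X\|^2\le Cd$. So at least $(1-c)d$ of them are bounded by a constant, with $c$ as in Lemma 1(b). That lemma gives

$$X\operatorname{diag}|z_r^+z_r^-|\,X^\top\succeq\Lambda^{-C}I .$$

Neither this exponent nor the norm bound depends on $C_2$. We can therefore fix $C_2$ large enough for both conditions, and then choose $C_1$.

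Finally, Lemma 4(a) gives $z_{r+1}=z_r\odot(1+O(\gamma))$ and $c_{r+1}^i=z_r\odot O(1)$. It also gives

$$|\Delta_{r+1}|\le\big(0.9/\rho+O(1)\big)|z_r|\le|z_{r+1}|/\rho .$$

This completes the induction. ∎

**Proof of Theorems 1 and 2(a).** Write $x=x_R=z_R$, $\theta=\theta(x)$ and $q=\bar q_R$. Put

$$\beta=|x^+x^-|,\qquad\phi=\log|x^+/x^-|,\qquad E=1+2\log B .$$

By (10),

$$\|\phi-X^\top\bar\nu_R\|_\infty\le E,\qquad\|\log\beta+\tau_Rq\|_\infty\le E .$$

The number $\phi_j$ has the sign of $\theta_j$, and $|\phi_j|=\log\big(\max\{(x_j^+)^2,(x_j^-)^2\}/\beta_j\big)$. Hence

$$|\phi_j|\le\tau_Rq_j+E+\log\|x\|^2 .$$

Let $\varepsilon'=\varepsilon/(2d)$. Since $t\log(t/\varepsilon')\ge-\varepsilon'$ for $t\ge0$,

$$
\phi_j\theta_j\ge|\theta_j|\log\frac{|\theta_j|}{\beta_j}\ge\big(\tau_Rq_j-E-\log(1/\varepsilon')\big)|\theta_j|-\varepsilon'.
$$

Recall that $\tau_R\ge\tau/10$, $\tau\ge C_1\log(dB/\varepsilon)$ and $\|x\|^2\le C(dB^2+\sqrt n\,\tau)$. For large $C_1$, the vector $\zeta=X^\top\bar\nu_R/\tau_R$ therefore satisfies both conditions of Lemma 3. Since $\|X(\theta-\theta^*)\|\le\sigma\sqrt n+O(\rho^{6/5})$, that lemma gives the claimed error. ∎

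**Proof of Theorem 2(b).** By Lemma 4(c), for $r\ge r_0$,

$$\langle(q_r,q_r),a_r\rangle=\tfrac M2\mathcal S_M(x_r)+O(\rho^3). \tag{12}$$

By (3), this is at least $c\|a_r\|_1-1$.

Next, $|z_{r,j}^\pm|\ge|z_{r,j}^+z_{r,j}^-|/\|z_r\|$. Lemma 5 therefore gives $-\log a_{r,j}^\pm\le C\tau(1+\bar q_{r,j})$, and (2) yields $\Psi_r\le\|a_r\|_1+C\sqrt n\,\tau$. Substituting into (11),

$$\Psi_{r+1}\le\Psi_r-(\tau_{r+1}-\tau_r)\big(c\Psi_r-C\sqrt n\,\tau\big).$$

At $r_1=\lceil R/2\rceil$ we have $\tau_{r_1}\ge\tau/20$. Hence

$$\Psi_{r_1}\le CdB^2e^{-c\tau}+C\sqrt n\,\tau\le C\sqrt n\,\tau .$$

Now sum (11) over $r_1\le r<R$. Use (12), $\Psi_R\ge0$ and $\tau_{r+1}-\tau_r\ge\tau/(5R)$. It follows that the average of $\mathcal S_M(x_r)$ over these rounds is at most $C\sqrt n/M$. Equations (3) and (4) finish the proof. ∎

### A.4 Analysis of the Objectives

**Proof of Theorem 3.** (a) By (1), $\mathcal S_M$ is a convex function of $a=x^2/2$. In this variable, the interpolators form the polyhedron $\{a\ge0:[X,-X]a=y\}$. Every $a'$ near $a$ comes from some $x'$ near $x$, so a local minimizer is a global one.

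Comparison with $x^\circ=\sqrt{2a^\circ}$ gives $\mathcal S_M(x)\le C\sqrt n/M$, by (1) and (2). Equations (3) and (4) give the lower bound.

The optimality conditions provide $q\in\mathcal Q_M$ and $\zeta\in\operatorname{range}(X^\top)$ with

$$|\zeta_j|\le q_j,\qquad\zeta_j\theta_j=q_j(a_j^++a_j^-)\ge q_j|\theta_j| .$$

Lemma 3 with $\varepsilon'=0$ gives the upper bound.

(b) For the pooled data,

$$\sqrt{2f(x+\rho u)}=\big\|e(x)+\rho J(x)u+\rho^2Au^2/2\big\| .$$

Take $u$ to be the $j$-th coordinate vector or its negative. For one of the two signs, the norm is at least $c\rho|x_j|$. At $x^\circ$, its maximum over $\|u\|\le1$ is at most

$$\rho\sqrt{\mathcal S_n(x^\circ)}+C\rho^2\le C\rho\,(n^{-1/4}+\rho).$$

A minimizer therefore has $\|\theta(x)\|_\infty\le C(n^{-1/2}+\rho^2)$. Apply (4). ∎

**Proof of Theorem 4.** Write $\mathcal Y(Z)=(\langle Y_a,Z\rangle)_a$. By Candès and Plan [24], with probability at least $1-Ce^{-cn}$,

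$$
\tfrac n2\|Z\|_F^2\le\|\mathcal Y(Z)\|^2\le\tfrac{3n}2\|Z\|_F^2\qquad\text{whenever }\operatorname{rank}Z\le cn/d. \tag{13}
$$

Splitting the singular values into blocks, as in Lemma 1(a), has two consequences. First, $\|Z\|_F\le C\sqrt{d/n}\,\|Z\|_*$ on $\ker\mathcal Y$. Second, the upper bound in (13) holds with a larger constant for ranks up to any fixed multiple of $n/d$.

(a) Choose unit vectors $p_i\in\mathbb R^m$. Let $Y_i(p_i)$ be the combination of client $i$'s matrices with coefficients $p_i$, and put

$$
W_1=\frac1{Nd}\sum_iY_i(p_i)Y_i(p_i)^\top,\qquad W_2=\frac1{Nd}\sum_iY_i(p_i)^\top Y_i(p_i).
$$

Let $\mathcal W$ be the convex hull of all such pairs. As in (1),

$$\frac md\mathcal S_m(U,V)=\max_{(W_1,W_2)\in\mathcal W}\ \langle W_1,UU^\top\rangle+\langle W_2,VV^\top\rangle .$$

For a fixed unit $v$, the vectors $Y_a^\top v$ are independent standard Gaussian vectors. Apply the net argument of Lemma 2 with $s=d$ and $t=3n+4d$. Except with probability $e^{-4d}$, all choices of $(p_i)$ satisfy

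$$|v^\top W_1v-1|\le C\Big(\sqrt{\frac t{Nd}}+\frac t{Nd}\Big)\le\frac14 .$$

Here we used that $m/d$ and $1/N$ are small. A net over $v$, and the same argument for the transposes, give $\frac12I\preceq W_1,W_2\preceq\frac32I$ throughout $\mathcal W$.

The remaining reduction to a weighted nuclear norm follows [19]. Width $2d$ realizes every positive semidefinite block matrix $[U;V][U;V]^\top$. For fixed weights, the minimum of the expression above over $UV^\top=Z$ is $2\|W_1^{1/2}ZW_2^{1/2}\|_*$.

The expression is linear in both the block matrix and the weights, and $\mathcal W$ is compact. The minimax theorem therefore gives one pair in $\mathcal W$ with

$$\inf_{UV^\top=Z^*}\frac md\mathcal S_m(U,V)=2\|W_1^{1/2}Z^*W_2^{1/2}\|_* .$$

For this pair, the product $Z$ of any minimizing interpolator has weighted nuclear norm at most that of $Z^*$.

If $\operatorname{rank}F\le k$ and $\|F+F'\|_*\le\|F\|_*$, then $\|F'\|_*\le2\sqrt{2k}\|F'\|_F$ [25]. Applying this to the weighted matrices gives

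$$\|Z-Z^*\|_*\le6\sqrt{2k}\,\|Z-Z^*\|_F .$$

Since $Z-Z^*\in\ker\mathcal Y$ and $n\ge C_0kd$, we conclude that $Z=Z^*$.

(b) Let $s=\lceil C'n/d\rceil\le d/4$, with $C'$ large. For a fixed unit $p\in\mathbb R^n$, the first $s$ rows of $\sum_ap_aY_a$ form a standard Gaussian matrix. Its nuclear norm has mean at least $s(\sqrt d-\sqrt s)\ge s\sqrt d/2$ and is $\sqrt s$-Lipschitz in the entries. It is therefore at least $s\sqrt d/4$, except with probability $e^{-sd/32}$.

With probability at least $1-e^{-cn}$, the linear map from $p$ to these rows has norm at most $3\sqrt{sd}$. The nuclear norm is then $3s\sqrt d$-Lipschitz in $p$. A $1/24$-net shows that it is at least $s\sqrt d/8$ for every unit $p$.

By duality, there is a matrix $Z^\circ$ supported on these rows with

$$\mathcal Y(Z^\circ)=y,\qquad\|Z^\circ\|\le\frac{8\|y\|}{s\sqrt d}\le C\sqrt{d/n}.$$

Take its balanced singular value factorization. A unit parameter perturbation changes the product, to first order, by a matrix of rank at most $2s$ and squared Frobenius norm at most $2\|Z^\circ\|$. This interpolator therefore has $\mathcal S_n\le C\sqrt{d/n}$.

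Conversely, apply (13) to rank-one perturbations of each factor. For every $(U,V)$ this gives

$$\mathcal S_n(U,V)\ge\tfrac12\max\{\|U\|^2,\|V\|^2\}\ge\tfrac12\|UV^\top\| .$$

A minimizer thus has $\langle UV^\top,Z^*\rangle\le\sqrt k\,\|UV^\top\|\le C\sqrt{kd/n}$, which proves (b). ∎

## Appendix B: Limitation Analysis

**Scope of the models.** The convergence results concern diagonal networks with Gaussian data. For matrix sensing we characterize the minimizers but do not prove that either algorithm reaches them.

**Scope of the algorithm.** Theorem 1 uses the conventions of Section 4.2. It does not cover client sampling, minibatch noise, or the alternative prediction $\hat w_b=x_r-b\eta\Delta_r^i$. The parameter bounds are polynomial, but their exponents are far from practical values.

**Scope of the lower bounds.** The negative results concern the global worst-case objective and its sharpest direction. They do not show that every shared perturbation fails, or that practical methods which only approximate this direction fail.
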